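# The Effectiveness of Learning when the Best Asset Follows a Hidden Symmetric Random Walk

Claude

*Autonomous unpublished manuscript*

We study a risk-neutral investor who chooses among many assets with compound Poisson cash flows and learns only from the assets she holds. One asset is better than the rest, and its label follows an unobserved symmetric random walk on a countable group. Suppose that the ratio of its payment intensity to that of the other assets is bounded. For walks of spectral dimension uniformly below two, we determine the largest long-run fraction of wealth that can be kept in the good asset, up to constant factors in that fraction and in the strength of the signal. For these walks the fraction is positive at every switching rate if and only if $\int^\infty t^{-1/2}p_t\,dt=\infty$, where $p_t$ is the return probability. For all symmetric walks, the same test decides whether the existence of the good asset can be detected with certainty at every switching rate. On the line, with jumps of finite variance at a high rate $a$, the fraction is $\exp(-\Theta(\sqrt a))$. It is of order $1/a$ if the other assets pay nothing.

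KEY WORDS: asset allocation; bandit with switching arms; hidden random walk; critical dimension; stochastic control.

## 1. INTRODUCTION

Models of learning assume that investors estimate the distribution of returns instead of knowing it (Sargent (1993)). If the distribution is fixed, then data accumulate, and even a small difference between assets is eventually noticed. If the distribution changes, then old data lose their value, and the investor may never catch up.

Donchev, Rachev and Steigerwald (2002) gave this problem a precise form for two assets. The assets pay at Poisson rates $\lambda>\mu$ and exchange these rates at unobserved times, with intensity $a$. They show that the myopic policy of Feldman (1962) is optimal when $a$ is large in relation to $\mu$. They measure its effectiveness by the long-run fraction of time spent in the better asset, which they compute for $\mu=0$. For $\mu>0$ they obtain bounds that are close to the formulas for $\mu=0$ when switching is fast. See also Donchev and Yushkevich (1997) and Donchev (1998, 1999).

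With two assets a blind guess is right half of the time. In a large market it is almost never right, so a positive effectiveness means that learning keeps up with change. We ask when this happens and how large the effectiveness is. In large markets the cases $\mu=0$ and $\mu>0$ turn out to have different answers.

Let the assets be labeled by a finite or countable group $G$ with identity $o$. The good asset $X_t$ starts at $o$ and jumps from $x$ to $xz$ at rate $a\,q(z)$. Here $a>0$ is the switching rate and $q$ is a probability on $G$ with $q(z)=q(z^{-1})$. The operator
$$Hf(x)=a\sum_z q(z)[f(x)-f(xz)]$$
is bounded, self-adjoint and non-negative on $\ell^2(G)$, and it commutes with left translations. Let $P_t=e^{-tH}$, and let $\nu$ be the spectral measure of $H$ at the unit vector $\mathbf 1_o$. Then
$$p_t:=P_t(o,o)=\int e^{-ts}\,\nu(ds),\qquad P_t(x,y)\le p_t. \tag{1.1}$$

The investor divides one dollar among the assets in proportions $U_t(x)$. Asset $x$ makes payments of size $r$ to her with intensity $U_t(x)\lambda(r)$ if $x=X_t$, and with intensity $U_t(x)\mu(r)$ otherwise. The functions $\lambda\ne\mu$ are integrable densities with respect to a fixed measure on payment sizes, which we omit from the notation. A single payment size and a group with two elements give the model of Donchev, Rachev and Steigerwald.

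The investor's *record* consists of the times, sizes and sources of her payments, together with any random draws that she makes. A *policy* chooses $U_t$ predictably from the record. Her expected income in excess of that of an ordinary asset is proportional to the expectation of
$$A_T=\int_0^TU_t(X_t)\,dt.$$
Taking suprema over policies, we define the value and the *effectiveness* by
$$v(T)=\sup EA_T,\qquad \mathcal E=\sup\,\liminf_{T\to\infty}T^{-1}EA_T. \tag{1.2}$$
There are no transaction costs.

We measure the strength of the signal by
$$\kappa=\int\frac{(\lambda-\mu)^2}{\lambda+\mu},\qquad \chi=\int\frac{(\lambda-\mu)^2}{\mu}. \tag{1.3}$$
These are comparable if $\lambda/\mu$ is bounded, because $\kappa\le\chi\le(1+\sup\lambda/\mu)\kappa$. For $k>0$ let $\Delta(k)$ be the positive root of
$$\int\frac{\nu(ds)}{\Delta+\sqrt{s/k}}=1, \tag{1.4}$$
and set $\Delta(k)=0$ if there is no such root. The function $\Delta$ is non-decreasing. It is positive exactly when $kJ^2>1$, where
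$$J=\int\frac{\nu(ds)}{\sqrt s}=\frac1{\sqrt\pi}\int_0^\infty\frac{p_t}{\sqrt t}\,dt\in(0,\infty]. \tag{1.5}$$

We say that the walk has *dimension uniformly below two* if there are $L\ge1$ and $0<\gamma<1$ such that
$$p_s\le L\,(t/s)^{\gamma}\,p_t\qquad\text{for all }0<s\le t. \tag{D}$$
This condition does not depend on $a$. Our main result is that, under (D) and for $\chi<\infty$,
$$c\,\Delta(c\kappa)\le\mathcal E\le4\Delta(4\chi),$$
where $c>0$ depends only on $L$ and $\gamma$. Under these assumptions, learning keeps up with every switching rate if and only if $J=\infty$. The critical dimension is therefore one, whereas for $\mu=0$ it is two. Without (D), the same test decides whether the investor can tell, at every switching rate, that a good asset exists.

The closest earlier work on the effect of noise concerns an observer who cannot move. Harris and Keane (1997) consider coin tosses that are biased only when a hidden chain is at its starting point, which happens at time $n$ with probability $u_n$. They show that arbitrarily small biases can be detected with certainty if and only if $\sum u_n^2=\infty$. Levin, Pemantle and Peres (2001) find a phase transition in the size of the bias. The same sum governs the relevance of disorder in pinning models (Berger and Lacoin (2018)). We shall see that an observer who reacts to her data obeys a different criterion.

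Arias-Castro, Candès, Helgason and Zeitouni (2008) and McCulloch and Nahum (2026) study hidden paths when every site is observed. The case $\mu=0$ belongs to the theory of search for a moving target (Brown (1980)). We are not aware of an earlier form of (1.4), or of the test $J=\infty$, for controlled observation.

Section 2 explains our policy informally. Section 3 states the results and derives the main theorem from three others. Section 4 treats the case $\mu=0$. The remaining proofs are in four appendices.

## 2. DESCRIPTION OF THE POLICY

This section is heuristic, and no proof depends on it. An investor whose information is $T$ units of time old faces about $1/p_T$ candidates for the good asset. If she holds one of them for a period of length $T$, then it is the good asset for a total time of about $Tp_T$. The question is whether she can notice this.

**Case 1.** Let $\mu=0$. A single payment is then conclusive. She expects about $\lambda Tp_T$ payments, and under (D) this number exceeds one when $T$ is large.

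**Case 2.** Let $\mu>0$. The extra payments must now be seen against fluctuations of order $\sqrt T$, and the ratio of signal to noise is $\sqrt{\kappa T}\,p_T$. On the line this ratio is of order $\sqrt{\kappa/a}$ for all large $T$. If switching is fast, then no single period is informative, however long it is.

Weak evidence can nevertheless be used. After a period with an above-average cash flow the investor stays near her present position. After a period with a below-average cash flow she moves farther away. She then treats this two-period rule as a single action, repeats it many times, and applies the same decision to the longer period.

Suppose that the rule built so far holds the good asset $\Lambda$ times as often as a passive holding does. The signal in the next period is then also multiplied by $\Lambda$, while the noise is unchanged. The next decision therefore gives, roughly,
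$$\Lambda'=\Lambda\big(1+c\Lambda\sqrt{\kappa T}\,p_T\big),\qquad\text{or}\qquad \frac1\Lambda-\frac1{\Lambda'}\approx c\sqrt{\kappa T}\,p_T. \tag{2.1}$$
The sum of the last expression over a geometric sequence of periods is of order $\sqrt\kappa J$. Since $1/\Lambda$ cannot become negative, a large value of $\sqrt\kappa J$ forces the ratio of signal to noise to reach order one at some period $\tau$. At that point the good asset is held for a fraction of about $1/\sqrt{\kappa\tau}$ of the time. Eliminating $\tau$ leads to (1.4).

In both cases the investor now has a rule that recognizes the good asset within one neighborhood. She covers a larger neighborhood by copies of this one and treats the copies as the arms of a bandit. Under (D) she finds a good arm long before the good asset leaves it. This step can be repeated on ever larger scales, and the losses are summable.

The resulting policy is within constants of the best possible, in the sense of Theorem 3.2. We do not identify the exactly optimal policy, and we make no claim about the myopic one.

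## 3. FORMAL RESULTS

We first construct all policies on one probability space. Let *proposals* $(t,r,y)$ form a Poisson process of unit density on $\{0<y\le\max(\lambda(r),\mu(r))\}$, independent of $X$. Each proposal carries an independent uniform mark, which selects an asset with probabilities $U_t$. The proposal becomes a payment of size $r$ if the selected asset is good and $y\le\lambda(r)$, or if it is ordinary and $y\le\mu(r)$. In the *null market* all assets are ordinary. Let $\mathcal G_t$ be the history of $X$, of the proposals and of the investor's draws up to time $t$.

Put $\phi=(\lambda-\mu)/(\lambda+\mu)$. The investor can compute
$$W_t=\sum_{\text{payments up to }t}\phi(r)-t\int\phi\mu=M_t+N_t. \tag{3.1}$$
Here $M_t$ is the value that $W_t$ would have in the null market. It is a centered compound Poisson process that depends on neither $X$ nor the policy, and $EM_t^2\le\kappa t$. The good asset adds payments with $\phi>0$ and removes payments with $\phi<0$. Hence $N$ is increasing, its jumps are at most 1, and its compensator is $\kappa A_t$.

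The market *thinned by* $\theta\le1$ has intensities $\theta\lambda$ and $\theta\mu$, so its signal strength is $\theta\kappa$. The investor can simulate it by ignoring payments at random. She can also divide the dollar into *accounts* of sizes $\theta_i$, and credit each payment to an account chosen in proportion to its holding of the paying asset. The accounts then behave as investors in the markets thinned by $\theta_i$, with the same $X$ and with independent proposals.

We begin with the upper bound, which needs no condition on the walk.

**Theorem 3.1.** *If $\chi<\infty$, then for all $T>0$*
$$v(T)\le4\Delta(4\chi)\,T+\tfrac12\sqrt{T/\chi}. \tag{3.2}$$
*If moreover $4\chi J^2\le1$, then under every policy the law of the entire record has relative entropy at most $1/4$ with respect to its law in the null market.*

*Proof.* See Appendix 1. □

Our main result shows that this bound is attained up to constants.

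**Theorem 3.2.** *Assume (D). There is a constant $c>0$, depending only on $L$ and $\gamma$, such that $\mathcal E\ge c\Delta(c\kappa)$. Thus, if $\chi<\infty$,*
$$c\,\Delta(c\kappa)\le\mathcal E\le4\Delta(4\chi). \tag{3.3}$$

The proof uses three notions. A *plan* of length $T$ is a policy on $[0,T]$. Its *translate* by $z$ invests in $zx$ whenever the plan would invest in $x$. We write $E_x$ for the expectation when $X_0=x$, and
$$\mathbf E=\sum_{x\in G}E_x.$$

A *gauge* is a function $|\cdot|:G\to[0,\infty)$ such that
$$|x^{-1}|=|x|,\qquad|xy|\le|x|+|y|,\qquad E_o|X_t|^2\le t\quad(t\ge0). \tag{3.4}$$
Gauges take the place of distance on a general group.

Finally, consider a plan of length $\tau$ with an output $\sigma\in\{0,1\}$ computed from its record. We call it a $(K,\ell)$-*detector* if there is a variable $\sigma^0\in\{0,1\}$, depending only on the proposals and the draws, such that $\sigma^0\le\sigma$ and, for every gauge and every $x$,
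$$\frac1{Kp_\tau}\le S:=\mathbf E(\sigma-\sigma^0)<\infty, \tag{3.5}$$
$$\mathbf E\big[(\sigma-\sigma^0)|X_0|^2\big]\le K\tau S, \tag{3.6}$$
$$E_x(\sigma-\sigma^0)\le\frac{E_xA_\tau}{\ell\tau}. \tag{3.7}$$
The variable $\sigma^0$ represents a false alarm. The first two conditions say that true alarms come from many starting points, which are close to $o$. The third says that true alarms require time in the good asset.

**Theorem 3.3.** *There is an absolute constant $K\ge1$ such that every market with $\Delta(\kappa/K^2)>0$ has a $(K,\ell)$-detector with $\ell=\Delta(\kappa/K^2)/K$.*

*Proof.* See Appendix 2. □

**Theorem 3.4.** *Assume (D) and let $K\ge1$. There are an integer $n_0$ and a number $c_0>0$, depending only on $K$, $L$ and $\gamma$, with the following property. If the market thinned by $1/n_0$ has a $(K,\ell)$-detector, then $\mathcal E\ge c_0\ell$ in the original market.*

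*Proof.* See Appendix 3. □

*Proof of Theorem 3.2.* Take $K$ from Theorem 3.3, and then $n_0$ and $c_0$ from Theorem 3.4. Applying Theorem 3.3 to the market thinned by $1/n_0$, we obtain
$$\mathcal E\ge\frac{c_0}{K}\,\Delta\Big(\frac{\kappa}{n_0K^2}\Big),$$
which is trivial if the right-hand side is zero. The upper bound follows from (3.2). □

We now fix $q$, $\lambda$ and $\mu$ and let the switching rate vary. Denote by $\nu_1$ and $J_1$ the values of $\nu$ and $J$ at $a=1$. We say that the walk has *dimension* $d>0$ if $\nu_1[0,s]\asymp s^{d/2}$ for $0<s\le1$, where $\asymp$ means that the ratio lies between two positive constants. In that case $p_t\asymp(1+at)^{-d/2}$, so (D) holds if $d<2$.

**Corollary 3.5.** *Let $\chi<\infty$.*

(i) *Under (D), we have $\mathcal E>0$ if $a<c\kappa J_1^2$, and $\mathcal E=0$ if $a\ge4\chi J_1^2$. In particular, $\mathcal E>0$ for every $a$ if and only if $J_1=\infty$.*

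(ii) *If the walk has dimension $d$, then for all large $a$*
$$\mathcal E\asymp a^{-d/(2-2d)}\ \ (d<1),\qquad\log(1/\mathcal E)\asymp\sqrt a\ \ (d=1),\qquad\mathcal E=0\ \ (d>1). \tag{3.8}$$

*Proof.* Claim (i) follows from (3.3) and $J=J_1/\sqrt a$. For (ii), put $b=\sqrt{a/k}$. The integral in (1.4) equals $\int\nu_1(ds)/(\Delta+b\sqrt s)$. For $\Delta\le1$ and $b\ge2$ it is of order $b^{-d}\Delta^{d-1}$ if $d<1$, and of order $b^{-1}\log(b/\Delta)$ if $d=1$. Solving (1.4) gives the first two cases. If $d>1$, then $J_1<\infty$ and Theorem 3.1 applies. □

On $G=\mathbb Z$, a non-trivial walk with jumps of finite variance has $d=1$. If instead $q(z)$ is proportional to $|z|^{-1-\alpha}$ with $0<\alpha<2$, then $d=2/\alpha>1$, and fast switching defeats every policy.

All dimensions occur in the following extension of the two-asset model. Describe an asset by a finitely supported sequence of binary attributes, and let the best value of the $k$-th attribute switch at a rate proportional to $b^{-k}$, where $b>1$. Then $\nu_1[0,b^{-k}]\asymp2^{-k}$, so $d=2\log2/\log b$. For $\chi<\infty$, learning keeps up with every switching rate exactly when $b\ge4$.

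The constants in (3.3) do not depend on the size of the market. For the nearest-neighbor walk on a cycle of $n$ assets, (D) holds uniformly in $n$. The integral in (1.4) is then of order $(n\Delta)^{-1}+b^{-1}\log(1+b/\Delta)$, with $b=\sqrt{a/k}$. Hence, for $a\ge\chi$ and with absolute constants,
$$c\big(n^{-1}+e^{-C\sqrt{a/\kappa}}\big)\le\mathcal E\le C\big(n^{-1}+e^{-c\sqrt{a/\chi}}\big). \tag{3.9}$$
The advantage over a blind guess therefore drops to a constant factor when $a$ reaches the order of $(\log n)^2$.

The last result of this section holds without (D).

**Theorem 3.6.** *Consider any symmetric walk on any countable group.*

(i) *If $J=\infty$, then $\limsup_{T\to\infty}v(T)/\sqrt T=\infty$. Moreover, there is a policy under which the law of the record is singular with respect to its law in the null market.*

(ii) *If $4\chi J^2\le1$, then $v(T)\le\frac12\sqrt{T/\chi}$ for all $T$. Moreover, under every policy the law of the record is absolutely continuous with respect to its law in the null market.*

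*Proof.* Claim (ii) follows from Theorem 3.1. For (i) see Appendix 4. □

If $\chi<\infty$, then every walk falls under (i) for all $a$, or under (ii) for all large $a$.

**Remark.** Reacting to the data changes the criterion. For a deterministic schedule $U_t$, the second moment argument of Harris and Keane (1997) applies. Let $X'$ be an independent copy of $X$. In the null market the likelihood ratio of the record has second moment
$$E\exp\Big(\chi\int_0^TU_t(X_t)1\{X_t=X_t'\}\,dt\Big)\le\sum_{j\ge0}\Big(\chi\int_0^\infty p_t^2\,dt\Big)^j,$$
as one sees by expanding the exponential and using (1.1).

Now take $G=\mathbb Z$ and $q(z)\asymp|z|^{-3}\log|z|$ for large $|z|$. Then $p_t\asymp1/(\sqrt{at}\log(at))$ for large $at$. Thus (D) holds and $J=\infty$, while $\int p_t^2\,dt=O(1/a)$. For $\chi<\infty$ and large $a$, no fixed schedule can establish with certainty that a good asset exists. Yet an active investor holds it for a positive fraction of the time.

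## 4. THE CASE $\mu=0$

If $\mu=0$, then $\chi=\infty$ and Theorem 3.1 does not apply. Payment sizes carry no information, and in the next theorem $\lambda$ denotes the total payment rate.

**Theorem 4.1.** *Let $\mu=0$ and assume (D). Let $T$ satisfy $\lambda Tp_T=1$. Then $\mathcal E\asymp p_T$, with constants depending only on $L$ and $\gamma$. In particular, if the walk has dimension $d<2$, then*
$$\mathcal E\asymp(\lambda/a)^{d/(2-d)}\qquad\text{for }a\ge\lambda. \tag{4.1}$$

*Proof.* By (D) we have $tp_t\to\infty$, so $T$ exists. Also
$$\int_0^{\theta t}p_s\,ds\le\frac{L\theta^{1-\gamma}}{1-\gamma}\,tp_t,\qquad0<\theta\le1. \tag{4.2}$$

For the upper bound, fix a policy, with all draws made at time 0, and put $b(t)=EU_t(X_t)$. Let $t\ge w>0$. Let $s$ be the time of the last payment in $(t-w,t)$, or $s=t-w$ if there is none. Then $U_t$ is the portfolio that the policy would hold at time $t$ if no payment followed $s$.

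For each candidate time $s$ this portfolio is $\mathcal G_s$-measurable. By (1.1), its conditional expected weight on $X_t$ is at most $p_{t-s}$. Summing over the candidates, and recalling that payments occur at the mean rate $\lambda b(s)$, we get
$$b(t)\le p_w+\lambda\int_{t-w}^tb(s)p_{t-s}\,ds.$$
By (4.2) we can take $w=\theta T$, with $\theta$ depending only on $L$ and $\gamma$, so that $\lambda\int_0^wp_s\,ds\le\frac12$. Integration gives $EA_t\le w+tp_w+\frac12EA_t$. Hence $\mathcal E\le2p_w\le2L\theta^{-\gamma}p_T$.

For the lower bound, put $K=1+2L/(1-\gamma)$ and take $n_0$ from Theorem 3.4. Let $\lambda'=\lambda/n_0$, and choose $\tau\ge T$ with $\lambda'\tau p_\tau=1$. Condition (D) gives $(\tau/T)^{1-\gamma}\le Ln_0$, so $p_\tau\asymp p_T$.

In the thinned market hold asset $o$ during $[0,\tau]$, and let $Z$ be the number of payments. Put $\sigma=1\{Z\ge1\}$ and $\sigma^0=0$. We have
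$$\mathbf EZ=\lambda'\tau=\frac1{p_\tau},\qquad\mathbf EZ^2\le\Big(1+2\lambda'\int_0^\tau p_s\,ds\Big)\mathbf EZ\le K\,\mathbf EZ.$$
The Cauchy–Schwarz inequality gives $S\ge\mathbf EZ/K$, which is (3.5). By symmetry of the walk, $\mathbf E[Z|X_0|^2]\le\tau\mathbf EZ\le K\tau S$, which gives (3.6). Finally $E_x\sigma\le\lambda'E_xA_\tau$, which is (3.7) with $\ell=p_\tau$. Theorem 3.4 completes the proof. □

Some restriction on the walk is needed in the lower bounds of Theorems 3.2 and 4.1. Suppose that $\lambda\ge\mu$ pointwise and $\int_0^\infty p_t\,dt<\infty$, as happens when $d>2$. After a jump of $N$, and until the next one, the policy acts as it would in the null market. By Jensen's inequality and (1.1), the conditional probability that no further jump occurs is at least
$$\exp\Big(-\int(\lambda-\mu)\cdot\int_0^\infty p_t\,dt\Big)>0.$$
Hence $EN_\infty<\infty$ and $\mathcal E=0$, however strong the signal is. Our lower bounds do not cover the boundary case $d=2$.

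## 5. PROOF OF THEOREM 3.1 (APPENDIX 1)

We compare the rate at which switching smooths the posterior distribution with the rate at which observations sharpen it.

Fix a policy. Let $\xi_t$ be the conditional law of $X_t$ given the record, and let $m_t=\max_x\xi_t(x)$. By the filtering equation for point processes (Brémaud (1981)), the process $\xi_t+\int_0^tH\xi_s\,ds$ is a compensated pure jump martingale. Given the record, payments of size $r$ from asset $x$ have intensity $U_t(x)h_x(r)$, where
$$h_x=\mu+(\lambda-\mu)\xi(x)\ge(1-\xi(x))\mu$$
and $\xi=\xi_{t-}$. By Bayes' rule, such a payment changes $\xi$ by
$$\frac{(\lambda(r)-\mu(r))\,\xi(x)}{h_x(r)}\,(\mathbf 1_x-\xi). \tag{5.1}$$

Take $\delta>2\Delta(4\chi)$ and define the bounded positive operator
$$\Gamma=\big(\delta+\sqrt{H/\chi}\big)^{-1}.$$
Its diagonal entries have a common value $k$, and by (1.4)
$$k=\frac12\int\frac{\nu(ds)}{\delta/2+\sqrt{s/(4\chi)}}\le\frac12.$$
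All entries of $\Gamma$ are at most $k$ in absolute value. Therefore
$$\langle\mathbf 1_x-\xi,\Gamma(\mathbf 1_x-\xi)\rangle\le k\|\mathbf 1_x-\xi\|_1^2=4k(1-\xi(x))^2.$$
It follows from (5.1) that the martingale part contributes at most $4k\chi m_t^2$ to the drift of $\langle\xi_t,\Gamma\xi_t\rangle$. This quadratic form is non-negative and starts at $k$, so
$$2\int_0^TE\langle\xi_t,H\Gamma\xi_t\rangle\,dt\le k+4k\chi\int_0^TEm_t^2\,dt. \tag{5.2}$$

The inequality $u^2/(\delta+u)\ge u-\delta$ gives $H\Gamma\ge\chi(\Gamma^{-1}-2\delta)$. The Cauchy–Schwarz inequality gives $\xi(x)^2\le k\langle\xi,\Gamma^{-1}\xi\rangle$ for every $x$. Since also $\langle\xi_t,\xi_t\rangle\le m_t$, we obtain
$$\langle\xi_t,H\Gamma\xi_t\rangle\ge2\chi(m_t^2-\delta m_t).$$
Put $\bar m^2=T^{-1}\int_0^TEm_t^2\,dt$. Substitution in (5.2) yields
$$\bar m^2\le2\delta\bar m+\frac1{4\chi T}. \tag{5.3}$$
Hence $\bar m\le2\delta+1/(2\sqrt{\chi T})$. We have $EA_T=E\int_0^T\langle U_t,\xi_t\rangle\,dt\le T\bar m$, so (3.2) follows on letting $\delta\downarrow2\Delta(4\chi)$.

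If $4\chi J^2\le1$, then $\Delta(4\chi)=0$, and (5.3) gives $\chi T\bar m^2\le\frac14$. The relative entropy of the record up to time $T$ equals
$$E\int_0^T\sum_xU_t(x)\int\Big(h_x\log\frac{h_x}\mu-h_x+\mu\Big)\,dt.$$
The inner integral is at most $\int(h_x-\mu)^2/\mu=\chi\xi(x)^2$. The entropy is thus at most $\frac14$ for every $T$, and we let $T\to\infty$. □

## 6. PROOF OF THEOREM 3.3 (APPENDIX 2)

Three lemmas make the recursion (2.1) rigorous. Unless stated otherwise, the constants in this appendix are absolute.

We attach three quantities to a plan of length $T$. Its *yield* is
$$\Lambda=T^{-1}\mathbf EA_T,$$
which is finite and positive for all the plans used below. The plan has *reserve* at most $D$ if
$$E_x[A_T-A_s\mid\mathcal G_s]\le D$$
for all $x$ and all stopping times $s\le T$. To define the third quantity, let $(Y,Y',M')$ be a random triple with law
$$E\Phi(Y,Y',M')=\frac1{\Lambda T}\,\mathbf E\int_0^T\Phi(X_0,X_s,M_s)\,dA_s. \tag{6.1}$$
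The plan has *width* at most $B$ if, for every gauge,
$$E|Y|^2\le B,\qquad E|Y'|^2\le B,\qquad EM'^2\le\kappa B.$$

We shall use the following fact. Under the measure $\mathbf E$, the triple $(X_t,X_0^{-1}X_t,M_t)$ has a product law, whose factors are counting measure, $P_t(o,\cdot)$ and the law of $M_t$. For example, the plan that holds asset $o$ during $[0,T]$ has yield 1, width at most $T$ and reserve at most $T$.

**Lemma 6.1.** *Let a plan have length $T$, yield $\Lambda$, width at most $B$ and reserve at most $D$. Run it $n$ times in succession, starting afresh each time. The resulting plan has yield $\Lambda$, width at most $2B+2nT$, and reserve at most*
$$2D+\Lambda T\sum_{j=1}^{n-1}p_{jT}.$$

*Proof.* The run that begins at time $jT$ depends on the past only through $X_{jT}$. By the product law it contributes $\Lambda T$ to $\mathbf EA_{nT}$. Its triple is distributed as $(YV^{-1},Y',M_{jT}+M')$, where $V$ has law $P_{jT}(o,\cdot)$ and where $V$, $M_{jT}$ and $(Y,Y',M')$ are independent. This gives the yield and, by (3.4), the width.

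Given $\mathcal G_s$, the current run and the next one each contribute at most $D$ to the remaining expectation of $A$. A run that begins at least $jT$ later, with $j\ge1$, contributes at most $p_{jT}\sum_xE_xA_T=p_{jT}\Lambda T$, by (1.1). □

**Lemma 6.2.** *Let $K\ge1$. Let a plan have length $T\ge1/\kappa$, yield $\Lambda$, width at most $KT$ and reserve at most $K\sqrt{T/\kappa}$. Draw $\Xi$ uniformly from $[-h,h]$, where $h=24K\sqrt{\kappa T}$, and put*
$$\sigma=1\{W_T\ge\Xi\},\qquad\sigma^0=1\{M_T\ge\Xi\},\qquad S=\mathbf E(\sigma-\sigma^0).$$
*Then $\sigma^0\le\sigma$ and, for every $x$ and every gauge,*
$$\frac{\Lambda\sqrt{\kappa T}}{96K}\le S<\infty,\qquad E_x(\sigma-\sigma^0)\le\sqrt{\kappa/T}\,E_xA_T, \tag{6.2}$$
$$\mathbf E\big[(\sigma-\sigma^0)|X_0|^2\big]\le2KTS,\qquad\mathbf E\big[(\sigma-\sigma^0)|X_T|^2\big]\le8KTS. \tag{6.3}$$

*Proof.* By (3.1) we have $\sigma^0\le\sigma$. The average of $\sigma-\sigma^0$ over $\Xi$ is at most $N_T/(2h)$, with equality if $N_T\le h/2$ and $|M_T|\le h/2$. Since $E_xN_T=\kappa E_xA_T$, this proves that $S<\infty$ and gives the last inequality in (6.2).

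Let $n_1=\mathbf EN_T=\kappa\Lambda T$. Applying the bound on the reserve at the jump times of $N$, we get
$$\mathbf EN_T^2\le n_1+2\,\mathbf E\int_0^T(N_T-N_s)\,dN_s\le n_1\big(1+2K\sqrt{\kappa T}\big)\le3K\sqrt{\kappa T}\,n_1.$$
The jumps of $M$ are at most 1 in absolute value, so $E[M_T^2\mid\mathcal G_s]\le2M_{s-}^2+2+\kappa T$. The bound on the width then gives
$$\mathbf E[N_TM_T^2]\le\kappa\,\mathbf E\int_0^T(2M_s^2+2+\kappa T)\,dA_s\le5K\kappa T\,n_1.$$
By Markov's inequality, both $\mathbf E[N_T;N_T>h/2]$ and $\mathbf E[N_T;|M_T|>h/2]$ are at most $n_1/4$. Hence $S\ge n_1/(4h)$, which is the first inequality in (6.2).

Finally, $\mathbf E[N_T|X_0|^2]\le KTn_1$. Using $|X_T|^2\le2|X_s|^2+2|X_s^{-1}X_T|^2$ at the jump times of $N$, we also have $\mathbf E[N_T|X_T|^2]\le4KTn_1$. These bounds give (6.3), because $n_1/(2h)\le2S$. □

The next lemma contains the main idea. A single decision whether to stay or to move converts one octave of the spectrum into yield. Set
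$$\eta=\frac1{432},\qquad I_T=\Big(\frac\eta{2T},\frac\eta T\Big].$$

**Lemma 6.3.** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. If a plan satisfies the assumptions of Lemma 6.2 with $K=3$, then there is a plan of length $2T$, width at most $C_1T$ and reserve at most $6\sqrt{T/\kappa}$, whose yield $\Lambda'$ satisfies $\Lambda\le\Lambda'\le\frac32\Lambda$ and*
$$\frac1\Lambda-\frac1{\Lambda'}\ge c_1\sqrt\kappa\int_{I_T}\frac{\nu(ds)}{\sqrt s}. \tag{6.4}$$

*Proof.* Take $\sigma$, $\sigma^0$ and $S$ from Lemma 6.2, and define
$$g(x)=\mathbf E[\sigma-\sigma^0;X_T=x],\qquad w(x)=E_xA_T,$$
$$f(z)=\frac1{S\Lambda T}\sum_xg(x)\,w(z^{-1}x).$$
Then $f$ is the law of $\tilde YY^{-1}$, where $\tilde Y$ and $Y$ are independent with laws $g/S$ and $w/(\Lambda T)$. Let $Z_1$ have law $f$. Let $Z_0$ be the position reached by an independent copy of the walk, started at $Z_1$ and run for time $T/\eta$. By (6.3) and the bound on the width, every gauge satisfies
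$$E|Z_1|^2\le2(24+3)T=54T,\qquad E|Z_0|^2\le108T+2T/\eta. \tag{6.5}$$
The new plan runs the old one, computes $\sigma$, draws $(Z_0,Z_1)$, and then runs the old plan translated by $Z_\sigma$.

We first compute its yield. Put $\alpha=E\sigma^0$ and $w_i(x)=Ew(Z_i^{-1}x)$. Because $\sigma^0$ is independent of $X$, we have $\mathbf E[\sigma;X_T=x]=\alpha+g(x)$. The second run therefore contributes
$$\sum_x\big\{(\alpha+g(x))w_1(x)+(1-\alpha-g(x))w_0(x)\big\}=\Lambda T+S\Lambda T\,[Ef(Z_1)-Ef(Z_0)]$$
to $\mathbf EA_{2T}$. It follows that
$$\Lambda'=\Lambda+\tfrac12S\Lambda\,\big\langle f,(1-e^{-TH/\eta})f\big\rangle. \tag{6.6}$$
In particular $\Lambda'\ge\Lambda$.

Let $\Pi$ be the spectral projection of $H$ on $I_T$, and put $b=\nu(I_T)=\|\Pi\mathbf 1_o\|^2$. Suppose that $b>0$. Since $\Pi$ commutes with left translations, the function $x\mapsto\|\Pi(\mathbf 1_x-\mathbf 1_o)\|$ is symmetric and subadditive. Moreover,
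$$E_o\|\Pi(\mathbf 1_{X_t}-\mathbf 1_o)\|^2=2\int_{I_T}(1-e^{-ts})\,\nu(ds)\le\frac{2\eta b}T\,t.$$
After division by $\sqrt{2\eta b/T}$ this function is a gauge. Jensen's inequality and (6.5) give
$$\|\Pi f-\Pi\mathbf 1_o\|^2\le108\,\eta b=b/4,$$
and hence $\|\Pi f\|^2\ge b/4$. The inner product in (6.6) is thus at least $(1-e^{-1/2})b/4$. By (6.2) there is a constant $c>0$ such that
$$\Lambda'-\Lambda\ge c\,\Lambda^2\sqrt{\kappa T}\,b. \tag{6.7}$$
This inequality also holds if $b=0$.

For the upper bounds, consider the two plans that use $Z_0$, respectively $Z_1$, whatever the value of $\sigma$. The measure $dA_s$ of our second run is at most the sum of the corresponding measures of these two plans. Under $\mathbf E$ each of them has mass $\Lambda T$, so $\Lambda'\le\frac32\Lambda$. As in Lemma 6.1, their triples are distributed as
$$(Z_iYV^{-1},\;Z_iY',\;M_T+M'),$$
where $V$ has law $P_T(o,\cdot)$. By (6.5), the three second moments in the definition of width are bounded by constant multiples of $T$, $T$ and $\kappa T$. The total mass of the new plan is at least $2\Lambda T$, so its width is at most $C_1T$.

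Each of the two runs contributes at most $3\sqrt{T/\kappa}$ to the reserve. To obtain (6.4), divide (6.7) by $\Lambda\Lambda'\le\frac32\Lambda^2$ and note that $s^{-1/2}\le\sqrt{2T/\eta}$ on $I_T$. □

We now iterate the construction. Fix an integer $j_0$ such that $Q=2^{j_0}\ge\max(200,4C_1)$. For each of the $j_0$ starting lengths
$$T_0=2^{-i}/\kappa,\qquad0\le i<j_0,$$
we build a sequence of plans $\mathcal P_k$ of lengths $T_k=Q^kT_0$ and yields $\Lambda_k\ge1$, such that
$$\text{width}\le C_1T_k,\qquad\text{reserve}\le5\sqrt{T_k/\kappa}. \tag{6.8}$$

The plan $\mathcal P_0$ holds asset $o$. Given $\mathcal P_k$, we repeat it $Q/2$ times. By Lemma 6.1 this gives a plan of length $T=T_{k+1}/2$ and width at most $2C_1T_k+2T\le3T$. If its reserve is at most $3\sqrt{T/\kappa}$, then we say that *step $T$ succeeds*, and Lemma 6.3 supplies a plan $\mathcal P_{k+1}$ that satisfies (6.8). Otherwise the sequence ends.

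As $i$ and $k$ vary, $T$ runs through the numbers $2^l/\kappa$, $l\ge0$. The intervals $I_T$ form a partition of $(0,\eta\kappa]$. Summing (6.4) along each of the $j_0$ sequences, we obtain
$$\sqrt\kappa\sum_{\text{successful }T}\ \int_{I_T}\frac{\nu(ds)}{\sqrt s}\le\frac{j_0}{c_1}. \tag{6.9}$$

*Proof of Theorem 3.3.* For every plan $\mathcal P_k$ that has been constructed, consider the inequalities
$$\Lambda_k\sqrt{\kappa t}\;p_t\le1,\qquad t=T_k,\,2T_k,\,\dots,\,\tfrac Q2T_k. \tag{6.10}$$
If they hold for $t<nT_k$, where $n\le Q/2$, then by Lemma 6.1 the $n$-fold repetition of $\mathcal P_k$ has reserve at most
$$(10+2\sqrt n)\sqrt{T_k/\kappa}. \tag{6.11}$$
For $n=Q/2\ge100$ this is at most $3\sqrt{nT_k/\kappa}$. Thus a step succeeds whenever its inequalities (6.10) hold.

Let $\tau$ be the smallest time $t$ at which (6.10) fails in any of the sequences, with $\tau=\infty$ if it never fails. Then $\tau>1/\kappa$, because $\Lambda_0=1$ and $T_1\ge2/\kappa$. Every step $T<\tau$ succeeds.

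Take a finite $t\in(1/\kappa,\tau]$, and let $T$ be the largest number of the form $2^l/\kappa$ that is smaller than $t$. Then $T\ge t/2$, so the intervals in (6.9) cover $(\eta/t,\eta\kappa]$. Since (6.10) holds at time $T$, we also have
$$\nu[0,\eta/t]\le e^\eta p_T\le\frac2{\sqrt{\kappa t}}.$$
Splitting the integral at $\eta/t$ and at $\eta\kappa$, we get
$$\sqrt\kappa\int\frac{\nu(ds)}{t^{-1/2}+\sqrt s}\le2+\frac{j_0}{c_1}+\eta^{-1/2}=:C_2.$$
By (1.4) this means that
$$\Delta(\kappa/C_2^2)\le\frac{C_2}{\sqrt{\kappa t}}. \tag{6.12}$$

Suppose that the left-hand side of (6.12) is positive. Then $\tau<\infty$, and (6.12) holds with $t=\tau$. Write $\tau=nT_k$ in a sequence where (6.10) fails at time $\tau$. By Lemma 6.1 and (6.11), the $n$-fold repetition of $\mathcal P_k$ has width at most $(2C_1+2)\tau$ and reserve at most $12\sqrt{\tau/\kappa}$. Its yield satisfies $\Lambda_k\sqrt{\kappa\tau}>1/p_\tau$.

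We apply Lemma 6.2 with the constant $K'=\max(12,2C_1+2)$. It shows that this plan is a $(96K',1/\sqrt{\kappa\tau})$-detector. A detector remains one when $K$ is increased or $\ell$ is decreased. In view of (6.12), the theorem holds with $K=\max(96K',C_2)$. □

## 7. PROOF OF THEOREM 3.4 (APPENDIX 3)

In this appendix $c$ and $C$ denote positive constants that depend only on $L$ and $\gamma$. For $R>0$ define $d_R\ge0$ by
$$d_R(x)^2=1-\frac{P_R(o,x)}{p_R}=\frac{\|e^{-RH/2}(\mathbf 1_x-\mathbf 1_o)\|^2}{2p_R}.$$
This function is symmetric and subadditive. Since $se^{-Rs/2}\le1/R$, condition (D) gives
$$E_o\,d_R(X_t)^2=1-\frac{p_{R+t}}{p_R}\le\frac tR\cdot\frac{p_{R/2}}{p_R}\le\frac{2Lt}R. \tag{7.1}$$
Thus $\sqrt{R/(2L)}\,d_R$ is a gauge. The definition also shows that
$$\#\{u:d_R(u)\le\tfrac14\}\le2/p_R, \tag{7.2}$$
$$P_R(o,xu^{-1})\ge\tfrac7{16}\,p_R\qquad\text{if }d_R(x)\le\tfrac12\text{ and }d_R(u)\le\tfrac14. \tag{7.3}$$

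We first use several accounts to enlarge the region in which a detector works. Put
$$\rho_*=128LK,\qquad y=\frac1{32KL\rho_*}.$$
It is important that $y$ does not depend on the number $\rho$ in the next lemma.

**Lemma 7.1.** *For every $\rho\ge\rho_*$ there is an integer $n_0$, depending only on $K$, $L$ and $\rho$, with the following property. Suppose that the market thinned by $1/n_0$ has a $(K,\ell)$-detector of length $\tau$. Then the original market has a plan of length $\tau$, with an observable score $\Sigma\in\{0,1\}$, such that*
$$E_x\Sigma\ge3y\qquad\text{if }d_{\rho\tau}(x)\le\tfrac12, \tag{7.4}$$
$$E_x\Sigma\le y+\frac{n_0\,E_xA_\tau}{\ell\tau}\qquad\text{for all }x. \tag{7.5}$$

*Proof.* Let $\alpha=E\sigma^0$. For a path $\omega$ put
$$\delta(\omega)=P(\sigma=1\mid X=\omega)-\alpha\in[0,1].$$
Let $F$ be the set on which both $d_{\rho_*\tau}$ and $d_{\rho\tau}$ are at most $\frac14$. By (3.6) and Markov's inequality, each of these two restrictions removes at most $S/4$ from the sum that defines $S$. Together with (3.5), (7.2) and (D), this gives
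$$\sum_{u\in F}E_u\delta(X)\ge\frac1{2Kp_\tau},\qquad\#F\le\frac{2L\rho_*}{p_\tau}.$$
Consequently, a path $\omega$ of the walk started at $o$ satisfies
$$\sum_{u\in F}\delta(u\omega)\ge\frac1{4Kp_\tau} \tag{7.6}$$
with probability at least $1/(4Kp_\tau\#F)\ge4y$.

Put $\zeta=1/(20KL\rho)$ and $n_0=\lceil1/(4y\zeta^2)\rceil$. Divide the dollar into $n_0$ equal accounts. Each account runs the detector, translated by an independent draw from $P_{\rho\tau}(o,\cdot)$. Set $\Sigma=1$ if the average of the outputs is at least $\alpha+\zeta$, and $\Sigma=0$ otherwise.

Given $X=x\omega$, the outputs are independent, with common mean
$$\alpha+\sum_zP_{\rho\tau}(o,z)\,\delta(z^{-1}x\omega).$$
Suppose that $d_{\rho\tau}(x)\le\frac12$ and that (7.6) holds. Keeping the terms $z=xu^{-1}$ with $u\in F$, and using (7.3) and (D), we see that this mean is at least $\alpha+2\zeta$. By Chebyshev's inequality, the average deviates from its mean by $\zeta$ or more with probability at most $y$. Hence $E_x\Sigma\ge4y(1-y)\ge3y$.

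If $\Sigma=1$, then either the average of the variables $\sigma^0$ is at least $\alpha+\zeta$, or $\sigma\ne\sigma^0$ in some account. The first event has probability at most $y$. We bound the second by summing (3.7) over the accounts. Since $A_\tau$ is the average of the corresponding quantities for the accounts, this gives (7.5). □

We shall use the following result of Auer, Cesa-Bianchi, Freund and Schapire (2002, Corollary 3.2). For integers $n\ge2$ and $m\ge1$ there is a randomized algorithm, Exp3, that chooses one of $n$ arms in each of $m$ rounds and sees only the reward of the chosen arm. For every fixed table of rewards in $[0,1]$, its expected total reward is at least that of the best single arm minus $2.63\sqrt{mn\log n}$.

*Proof of Theorem 3.4.* We construct plans of levels $k=0,1,\dots$, with lengths $t_k$ and associated scales $R_k$. The plan of level 0 is that of Lemma 7.1, with $t_0=\tau$ and $R_0=\rho\tau$. The constant $\rho$ will be chosen below.

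Every plan of a higher level will be a succession of translates of the level 0 plan, each translate being chosen from the past record. Its score $\Sigma_k\in[0,1]$ is the average of their scores. By (7.5) and the Markov property,
$$E_x\Sigma_k\le y+\frac{n_0\,E_xA_{t_k}}{\ell t_k}\qquad\text{for all }x. \tag{7.7}$$
Let $y_k$ be the infimum of $E_x\Sigma_k$ over all $x$ with $d_{R_k}(x)\le\frac12$. By (7.4) we have $y_0\ge3y$.

Put $\beta=(1-\gamma)/4$ and $\rho_k=R_k/t_k$. Given level $k$, set
$$r=\rho_k^{1/4},\qquad n=\lceil r^{\gamma+\beta}\rceil,\qquad m=\lceil r^{1-\beta}\rceil,\qquad R_{k+1}=rR_k,\qquad t_{k+1}=mt_k.$$
If $\rho$ is large enough, then for all $k$
$$2\rho_k\le\rho_{k+1}\le\rho_k^{5/4}. \tag{7.8}$$

The plan of level $k+1$ draws centers $z_1,\dots,z_n$ independently from $P_{R_{k+1}}(o,\cdot)$ and then plays $m$ rounds of Exp3. To choose arm $i$ is to run the level $k$ plan translated by $z_i$, and the reward is the score of that run. The score that each arm would obtain in each round is determined by the centers, the path $X$, and the proposals and draws of that run. It does not depend on the choices made by Exp3. We may therefore condition on the table of these scores and apply the quoted bound.

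Fix $x$ with $d_{R_{k+1}}(x)\le\frac12$. Let $F'$ be the set on which both $d_{R_k}$ and $d_{R_{k+1}}$ are at most $\frac14$. By (7.1), we have $P_t(o,F')\ge\frac12$ for $t=R_k/(128L)$. Thus
$$\#F'\ge\frac1{2p_t}\ge\frac c{p_{R_k}}.$$
Call a center $z$ *suitable* if $z^{-1}x\in F'$. By (7.3) and (D), each center is suitable with probability at least $c\,p_{R_{k+1}}/p_{R_k}\ge cr^{-\gamma}$. The probability that no center is suitable is therefore at most $\exp(-cr^\beta)$.

Let $z$ be the first suitable center, and let $t$ be the beginning of a round. Then
$$d_{R_k}(z^{-1}X_t)\le\tfrac14+d_{R_k}(x^{-1}X_t).$$
By (7.1), the right-hand side exceeds $\frac12$ with probability at most $32Lm/\rho_k\le Cr^{-3}$. The expected reward of this arm in each round is thus at least $y_k-Cr^{-3}$. Since $n/m\le2r^{-2\beta}$, the bound for Exp3 gives
$$y_{k+1}\ge y_k-Cr^{-3}-e^{-cr^\beta}-2.63\sqrt{\frac{n\log n}m}\ge y_k-C\rho_k^{-\beta/8}.$$

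By (7.8) we can choose $\rho\ge\rho_*$, depending only on $K$, $L$ and $\gamma$, so that the sum of these losses over all $k$ is at most $y$. This choice determines $n_0$. Now $y_k\ge2y$ for every $k$, and (7.7) gives
$$E_xA_{t_k}\ge\frac{y\ell}{n_0}\,t_k\qquad\text{if }d_{R_k}(x)\le\tfrac12. \tag{7.9}$$

It remains to combine the plans into one policy. Hold asset $o$ until time $t_1$. During $[t_{k+1},t_{k+2})$ repeat the level $k$ plan without translation. By (7.1) and (7.8), at the beginning $t$ of each repetition
$$P\big(d_{R_k}(X_t)>\tfrac12\big)\le\frac{8Lt_{k+2}}{R_k}\le C\rho_k^{-7/16},$$
which tends to zero. An unfinished repetition occupies at most the fraction $t_k/t_{k+1}$ of the elapsed time, and this also tends to zero. Hence (7.9) yields $\liminf_{T\to\infty}T^{-1}EA_T\ge y\ell/n_0$. □

## 8. PROOF OF THEOREM 3.6(i) (APPENDIX 4)

We assume throughout that $J=\infty$.

**Lemma 8.1.** *In every market, $\limsup_{T\to\infty}v(T)/\sqrt T=\infty$.*

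*Proof.* Given $\mathcal G_s$, the remainder of a plan is a policy for the walk started at $X_s$. By translation invariance, every plan of length $T$ therefore has reserve at most $v(T)$.

Suppose that $v(T)\le3\sqrt{T/\kappa}$ for all $T$. Then every step of the construction in Appendix 2 succeeds, and (6.9) shows that $s^{-1/2}$ is $\nu$-integrable on $(0,\eta\kappa]$. Holding asset $o$ gives $v(T)\ge T\nu\{0\}$, so $\nu\{0\}=0$. Thus $J<\infty$, which is a contradiction.

We apply this conclusion to the market thinned by $\theta$, whose policies can be simulated in the original market. It gives $\sup_Tv(T)/\sqrt T>3/\sqrt{\theta\kappa}$ for every $\theta\in(0,1]$. The supremum is therefore infinite, and the lemma follows because $v(T)\le T$. □

**Lemma 8.2.** *In every market and for every $\varepsilon>0$, there is a plan with an alarm, computed from its record, that has probability at most $\varepsilon$ in the null market and at least $1/20$ when the good asset starts at $o$.*

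*Proof.* Let $u\ge1$. By Lemma 8.1 we can choose $T$ with $v(T)\ge16u\sqrt{T/\kappa}$. In particular $\kappa T\ge1$. Take a plan with $E_oA_T\ge v(T)/2$. Its reserve is at most $v(T)$, so $E_oA_T^2\le2v(T)E_oA_T$. Put $b=4u\sqrt{\kappa T}$. The Paley–Zygmund inequality gives
$$P(\kappa A_T\ge b)\ge P\big(A_T\ge\tfrac12E_oA_T\big)\ge\tfrac1{16}.$$

Raise the alarm if $W_T\ge b/4$. We have $P(|M_T|\ge b/4)\le u^{-2}$, which bounds the probability of an alarm in the null market. The martingale $N-\kappa A$, stopped when $\kappa A$ reaches $b$, has variance at most $b$. Hence
$$P(\kappa A_T\ge b,\ N_T<b/2)\le4/b\le1/u.$$
By (3.1), the alarm has probability at least $\frac1{16}-u^{-1}-u^{-2}$ when the good asset starts at $o$. It remains to take $u$ large. □

*Proof of Theorem 3.6(i).* The first claim is Lemma 8.1. For $j\ge1$ let $\mathcal T_j$ be the plan of Lemma 8.2 for the market thinned by $4^{-j}$, with $\varepsilon=2^{-j}$. For a path $\omega$ from $o$, let $\alpha_j(\omega)$ be the conditional probability of its alarm given $X=\omega$. By Fatou's lemma $E\limsup_j\alpha_j\ge1/20$. Thus the set of paths
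$$\Omega_0=\Big\{\omega:\sum_j\alpha_j(\omega)=\infty\Big\}$$
has positive probability.

Enumerate the pairs $(n,x)\in\mathbb N\times G$. For the $i$-th pair and each $j\ge i$, open an account of size $4^{-j}$ that runs $\mathcal T_j$, translated by $x$, from time $n$. These sizes sum to $\sum_jj4^{-j}<1$. All idle money is held in asset $o$. Let $\mathcal A$ be the event that infinitely many alarms are raised for some one pair.

In the null market $\mathcal A$ has probability zero, by the first Borel–Cantelli lemma. Now let the good asset be present. The increments of $X$ over successive unit intervals are independent and identically distributed. By the ergodic theorem, there is almost surely an $n$ such that the path $(X_n^{-1}X_{n+t})_{t\ge0}$ belongs to $\Omega_0$. Given $X$, the alarms of the pair $(n,X_n)$ are independent, and their probabilities have an infinite sum. By the second Borel–Cantelli lemma, $\mathcal A$ has probability one. The two laws are therefore singular. □
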